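\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bp}{\overline{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Lr}{\mathrm{L}}

\title{Optimal Rank Reduction for Non-negative Matrices\\ via a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-$1$ matrix closest to a positive matrix in KL divergence is, up to
scale, the outer product of its row and column sums. We prove this theorem,
with uniqueness, by drawing two random cells and \emph{swapping their
columns}. The proof uses only the vanishing of $2\times2$ minors and one
application of $\log t\le t-1$. Unlike the standard short proof, it neither
factorizes the competing matrix nor splits the problem into row and column
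problems. The same calculation gives the rank-$r$ guarantee of Legendre rank
reduction.
\end{abstract}

\section{Introduction}

\emph{Rank reduction} replaces a data matrix by a nearby matrix of lower
rank. For counts and other non-negative data, nearness is commonly measured by
the Kullback--Leibler (KL) divergence. In this setting, \citet{GS20}
introduced \emph{Legendre rank reduction}. Their main theorem (Theorem~3 of
their paper) identifies the optimal rank-$1$ approximation as the product of
the marginals. They derive it from the dual coordinates of a log-linear model
and the projection theorem of information geometry, and then extend it to rank
$r$ for a fixed selection of columns.

The rank-$1$ formula has several other derivations. It is the classical
maximum likelihood estimate for independence in a contingency table.
\citet{HV08} showed that stationary points of KL matrix factorization preserve
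row and column sums, and \citet{HS17} obtained the formula for tensors from the
Karush--Kuhn--Tucker conditions. The simplest proof we know comes from
information theory \citep[e.g.,][Lemma~3]{LP16}. It writes the competitor as a
product of two probability vectors, decomposes the divergence into three
terms, and applies Gibbs' inequality to two of them.

However, the factors of the competitor are not needed. Swapping the columns of
two random cells turns the input distribution into the product of its
marginals, while a rank-$1$ model gives the pair the same likelihood before
and after the swap. Fitting the input is therefore the same problem as fitting
that product, which is its own best fit. We borrow the swap from the theory of
\emph{recombination} \citep{Gei44,CS18}; see Section~\ref{sec:rec}.

The theorems below are known, and we contribute only the following proofs:
\begin{itemize}
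\item A self-contained proof of the rank-$1$ theorem in one chain of
relations, with no parametrization of the rank-$1$ matrices.
\item A proof of the rank-$r$ guarantee by the same chain, in which only the
sampling of the two cells changes.
\end{itemize}

\section{The Rank Reduction Problem}

A \emph{distribution} is a non-negative $n\times m$ matrix whose entries sum
to $1$, and
\[
D(p;q)=\sum_{ij}p_{ij}\log\frac{p_{ij}}{q_{ij}} .
\]
As in \citet{GS20}, matrices are divided by their total sums before being
compared, so a minimizer is determined at most up to scale. We fix a positive
input $\A$ with total sum $s$ and put $p=\A/s$. Since $D(p;q)$ is infinite or
undefined unless $q$ is positive, it suffices to consider positive
competitors.

\subsection{Rank-1 Reduction}

The rank-$1$ reduction of $\A$ is $\Lr_1(\A)=s\,\bp$, where
\begin{equation}\label{eq:one}
\bp_{il}=\Bigl(\sum_j p_{ij}\Bigr)\Bigl(\sum_k p_{kl}\Bigr).
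\end{equation}
This is a positive distribution of rank $1$.

\subsection{Rank-$r$ Reduction}

Select a set $C\subseteq\{2,\dots,m\}$ of $m-r$ columns. Divide
$\{1,\dots,m\}$ into $r$ intervals, called \emph{blocks}, by starting a new
block at each index outside $C$. The algorithm of \citet{GS20} applies $\Lr_1$
to each block of columns, which leaves one-column blocks unchanged. Writing
$w_T$ for the mass of $p$ on the block $T$, its output is $\Lr_r(\A)=s\,\bp$,
where now
\begin{equation}\label{eq:r}
\bp_{il}=\frac1{w_T}\Bigl(\sum_{j\in T}p_{ij}\Bigr)\Bigl(\sum_k p_{kl}\Bigr)
\qquad(l\in T).
\end{equation}
The competitors form the set $\mathcal P_C$ of positive distributions that
have rank $1$ on every block. This set contains $\bp$, and its members have
rank at most $r$.

\section{Theoretical Analysis}

\subsection{Reminder on the Bingo Spaces}

This subsection only matches our statements with those of \citet{GS20}; the
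proofs do not use it. They write
$\log q_{ij}=\sum_{i'\le i,\,j'\le j}\theta_{i'j'}$ and say that a column
$j\ge2$ has a \emph{bingo} if $\theta_{2j}=\dots=\theta_{nj}=0$. As in their
Theorem~1, subtraction gives
$\log(q_{ij}/q_{i,j-1})=\sum_{i'\le i}\theta_{i'j}$. So column $j$ has a bingo
exactly when it is proportional to column $j-1$. Hence $\mathcal P_C$ is their
model with bingos on $C$, and their full bingo space consists of all positive
rank-$1$ distributions. The \emph{$m$-projection} of $p$ onto such a space is
the minimizer of $D(p;\cdot)$ on it.

\subsection{Swap Rule}

\begin{definition}[Swap rule]
A matrix $q$ obeys the \emph{swap rule} if $q_{ij}q_{kl}=q_{il}q_{kj}$ for all
rows $i,k$ and columns $j,l$.
\end{definition}

Every rank-$1$ matrix obeys the rule, because its $2\times2$ minors vanish.
Dividing one such equation by another shows that the entrywise quotient of two
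positive rank-$1$ matrices obeys it too.

\subsection{Rank Reduction and Random Swaps}

\begin{theorem}[Best rank-$1$ approximation]\label{th:one}
Let $\bp$ be given by \eqref{eq:one}. Every positive rank-$1$ distribution $q$
satisfies $D(p;\bp)\le D(p;q)$, with equality if and only if $q=\bp$.
\end{theorem}

\begin{proof}
Draw two cells $(I,J)$ and $(K,L)$ independently from $p$. By \eqref{eq:one},
each of the swapped cells $(I,L)$ and $(K,J)$ has distribution $\bp$. The
quotient $x_{ij}=q_{ij}/\bp_{ij}$ obeys the swap rule, so
\begin{equation}\label{eq:chain}
\begin{aligned}
D(p;\bp)-D(p;q)
&=\tfrac12\,\E\log(x_{IJ}\,x_{KL})
 =\tfrac12\,\E\log(x_{IL}\,x_{KJ})\\
&=\sum_{ij}\bp_{ij}\log x_{ij}
 \le\sum_{ij}(q_{ij}-\bp_{ij})=0 .
\end{aligned}
\end{equation}
The inequality is $\log t\le t-1$, which is strict unless $t=1$. Equality thus
holds exactly when $q=\bp$.
\end{proof}

For rank $r$, we draw both cells from the same block.

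\begin{theorem}[Best approximation for the selected columns]\label{th:r}
Let $\bp$ be given by \eqref{eq:r}. Every $q\in\mathcal P_C$ satisfies
$D(p;\bp)\le D(p;q)$, with equality if and only if $q=\bp$.
\end{theorem}

\begin{proof}
Choose a block $T$ with probability $w_T$. Given $T$, draw $(I,J)$ and $(K,L)$
independently from the restriction of $p/w_T$ to $T$. Each drawn cell has
distribution $p$, and by \eqref{eq:r} each swapped cell has distribution
$\bp$. Both $q$ and $\bp$ have rank $1$ on $T$, so their quotient $x$ obeys
the swap rule there. Now \eqref{eq:chain} and its equality case hold as
written.
\end{proof}

The swap also explains why $\Lr_r$ preserves row and column sums: the cell
$(I,L)$ has distribution $\bp$, while $I$ and $L$ have the marginal
distributions of $p$. Two further extensions, not needed for the theorems
above, follow from the same chain.

\paragraph{Unnormalized Divergence}
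Let $G(\A;\B)=\sum_{ij}\bigl(\A_{ij}\log(\A_{ij}/\B_{ij})-\A_{ij}+\B_{ij}\bigr)$.
Suppose that $\B$ is positive and has rank $1$ on every block, and put
$q=\B/s$. Only the last equality in \eqref{eq:chain} uses $\sum_{ij}q_{ij}=1$.
The rest of the chain gives
\[
G(\A;\Lr_r(\A))-G(\A;\B)
=s\Bigl(\sum_{ij}p_{ij}\log x_{ij}-\sum_{ij}(q_{ij}-\bp_{ij})\Bigr)\le0,
\]
with equality only for $\B=\Lr_r(\A)$.

\paragraph{Zero Entries}
Let $p$ and $q$ be distributions that may have zeros, with $q$ of rank at most
$1$ on each block. Terms of $D$ with $p_{ij}=0$ are omitted, and we set
$\bp=0$ on blocks with $w_T=0$. Then $D(p;\bp)$ is finite, so we may assume
that $D(p;q)$ is finite. Both $\bp$ and $q$ are then positive at the drawn
cells, and hence at the swapped cells by the swap rule. Thus \eqref{eq:chain}
holds with the sums taken over the support of $\bp$ and with ``$\le0$'' at the
end. Equality forces $q=\bp$ on this support, which leaves $q$ no mass
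elsewhere.

\section{Comparison with Earlier Proofs}

The proof of \citet{GS20} factorizes the model in canonical coordinates,
factorizes its expectation coordinates, invokes the projection theorem, and
inverts the coordinate map. The proof of \citet{HS17} passes to a convex
program and solves for its multipliers. None of these steps occurs in
\eqref{eq:chain}.

The closest comparison is with the information-theoretic proof. Let $p^{(1)}$
and $p^{(2)}$ be the marginals of $p$. Starting from a rank-$1$ distribution
$q$, that proof has three steps:
\begin{enumerate}
\item Factorize $q=ab^{\mathrm T}$, and rescale $a$ and $b$ to be probability
vectors.
\item Verify the identity $D(p;q)=D(p;\bp)+D(p^{(1)};a)+D(p^{(2)};b)$.
\item Apply Gibbs' inequality, with its equality case, to each of the last two
terms.
\end{enumerate}
A variant merges those two terms into $D(\bp;q)$, giving a Pythagorean rule in
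the sense of \citet{Csi75}. \citet[Lemma~3.5]{FS06} prove such a rule for
conditionally independent models, which covers Theorem~\ref{th:r}, again by
computing with the factors. \citet{Dym26} gives a short derivation of the rule
for exponential families, using their natural parameters.

Our proof omits the first step, replaces the second by the swap, and has one
inequality with one equality case. That inequality cannot be avoided, since
for $m=1$ Theorem~\ref{th:one} is Gibbs' inequality itself. For rank $r$, the
factor-based proof introduces a row distribution for each block and a sum of
$r+1$ divergences, whereas \eqref{eq:chain} is unchanged.

The saving over this already short proof is modest, and it lies in the number
of steps and auxiliary objects. If a rank-$1$ competitor is supplied as a
product of probability vectors, the two proofs have about the same length.

\section{Connection between Rank Reduction and Recombination}\label{sec:rec}

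Regard a cell as a sequence with two loci, its row and its column. The swap is
then the recombination of two randomly chosen parents, whose study goes back
to \citet{Gei44}, and $\Lr_1$ is one generation of this process. The same swap
is the basic move of \citet{DS98} on tables with fixed margins.

\citet{CS18}, following \citet{RSW92}, treat recombination as a discrete
analogue of the Boltzmann equation. They recall that an offspring is
distributed as a product of marginals. Their Proposition~2.3(3) shows that the
mean of $\log(\rho/\mu)$ is conserved when $\rho$ is a positive stationary
distribution and $\mu$ is the reference measure. The identity
$\sum p_{ij}\log x_{ij}=\sum\bp_{ij}\log x_{ij}$ proved in
Theorem~\ref{th:one} is the two-locus case of that law, with $\rho=q$ and
$\mu=\bp$, and the symmetry argument behind it is theirs as well. They use it
to study convergence to equilibrium. Our observation is that it also solves
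the rank reduction problem. We have not seen it used for this purpose, although
so short an argument may well be folklore.

\section{Conclusion}

We have derived the optimality and uniqueness of Legendre rank reduction from
one swap and one scalar inequality. For rank $1$, the optimum is over all
rank-$1$ matrices for which the divergence is defined. For rank $r$, as in
\citet{GS20}, it is relative to the selected columns.

\end{document}
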